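# Minimax Population Inference from a Large Cohort and a Small Reference Survey with Many Covariates

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Volunteer cohorts are often far larger than the probability surveys used to correct their selection bias. Wang, Graubard, Katki, and Li established root-$n$ consistency of propensity-score-based pseudo-weighted means with a fixed number of covariates. Under their participation model, we determine the best attainable rate jointly in the number of covariates $p$, the cohort size $n_c$, and the effective survey size $n_s$. With $n=\min(n_c,n_s)$, the minimax mean squared error is
$$\frac1n+\min\Big(1,\frac p{n_c}\Big)\min\Big(1,\frac pn\Big),$$
up to subpolynomial factors, and up to constants when $p$ exceeds $n$ polynomially. The root-$n$ rate therefore persists until $p$ reaches about $\max(\sqrt{n_c},\,n_c/n_s)$. The upper bound is nonasymptotic and design-based. It needs no outcome model, sparsity, or condition on the covariate distribution. In contrast, every method whose pseudo-weights ignore the outcome loses the root-$n$ rate beyond about $\sqrt{n_s}$ covariates, and loses uniform consistency beyond about $n_s$ covariates.

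Keywords: Nonprobability cohorts, finite population inference, pseudo-weights, multiaccuracy, minimax rate.

# 1 INTRODUCTION

Estimating a population mean from a volunteer cohort requires adjustment for the variables that drive participation. A reference probability survey makes this possible through a propensity score (PS), used either for inverse PS weighting (IPSW) or for kernel weighting (KW) (Wang et al., 2020a). Theorems 1 and 2 of Wang et al. (2020b) give root-$n$ consistency and asymptotic variances for the KW.W, KW.S, and IPSW.S estimators when the participation rate is log-linear in a fixed number of covariates. Doubly robust and more efficient estimators have also been developed (Chen, Li, and Wu, 2020; Leedy and Kim, 2026).

Credible adjustment may require many covariates, while the survey may be much smaller than the cohort. Existing results cover parts of this problem. Yang, Kim, and Song (2020) select variables under sparsity. For treatment effects with a single sample size $n$, Wang and Shah (2020) allow an arbitrary outcome regression when the covariates are sub-Gaussian and the logistic PS has $o(\sqrt n/\log p)$ nonzero coefficients. Gu (2026) extends their debiasing principle to general learners. For one categorical covariate with $p$ levels, Zeng et al. (2024) obtain the minimax mean squared error (MSE) $1/n+p^2/n^2$ up to logarithms, and Tan and Syrgkanis (2026) close the logarithmic gap. Closest in spirit to our method, Kim et al. (2022) show that a multiaccurate predictor (Hébert-Johnson et al., 2018), trained on a source sample and averaged over a target sample, competes with PS weighting. To our knowledge, the optimal joint dependence on $p$, $n_c$, and $n_s$ has not been determined.

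In this paper, we first show that the survey size limits the number of covariates that any outcome-free pseudo-weights can handle (Theorem 1). We then construct an estimator that passes this limit, and give its error bound and variance (Theorem 2). This is our main result. It holds for a fixed finite population, complex survey designs, arbitrary sampling fractions, and unidentified overlap between the samples. Finally, we prove that its rate has the optimal exponent for all polynomial relations among $p$, $n_c$, and $n_s$ (Theorem 3).

For example, let $p=n_s^2$ and $n_c=n_s^3$. The proposed estimator has MSE $O(1/n_s)$, the order available if the outcome had been measured in the survey. In the worst case, IPSW and KW are inconsistent for every choice of weight scaling and bandwidth.

# 2 BASIC SETTING

The finite population $FP=\{1,\dots,N\}$ has known size, fixed outcomes $y_i\in[0,1]$, and fixed covariates $x_i\in\mathbb R^p$ with first coordinate one. The target is $\mu=N^{-1}\sum_{i\in FP}y_i$. We observe $(x_i,y_i)$ in a cohort $s_c$, and $x_i$ with a survey weight $d_i$ in a survey sample $s_s$. Write $\pi_i=P(i\in s_c)$ and $w_i=1/\pi_i$.

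**A1.** Units join the cohort independently. For known $n_c\ge1$ and $L>1$, we have $W/L\le w_i\le LW$, where $W=N/n_c$.

**A2.** The survey is independent of the cohort. For some $n_s\ge1$ and every fixed $a\in\mathbb R^N$,
$$E\sum_{i\in s_s}d_ia_i=\sum_{i\in FP}a_i,\qquad V_p\Big(\sum_{i\in s_s}d_ia_i\Big)\le\frac N{n_s}\sum_{i\in FP}a_i^2,$$
where $V_p$ is the variance under the survey design.

**A3.** $\pi_i=\exp(\beta^Tx_i)$ for some $\beta\in\mathbb R^p$.

Under A1, the expected cohort size is within a factor $L$ of $n_c$. Assumption A2 defines an effective survey size. One may take $n_s$ to be the sample size under simple random sampling, $N/\max_i d_i$ under Poisson or stratified simple random sampling, and the number of sampled clusters under simple random sampling of equal clusters. Assumption A3 is equivalent to model (4.2) of Wang et al. (2020b). We do not require $\beta$ to be identified.

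Throughout, $C$ denotes constants depending only on $L$, and
$$n=\min(n_c,n_s),\qquad Q=\min(1,p/n_c)\min(1,p/n).\tag{2.1}$$
For a set $s$ of units, $\|a\|_s^2=\sum_{i\in s}a_i^2$. We identify a function $f$ with its values $f(x_i)$.

For the lower bounds, $\mathcal P_N$ denotes the populations of size $N$ with binary outcomes and participation rates satisfying A1 and A3. The survey is then a Bernoulli sample with rate $n_s/N$, which satisfies A2.

# 3 A DIMENSION BARRIER FOR PSEUDO-WEIGHTING METHODS

Call an estimator *pseudo-weighted* if it has the form
$$\hat\mu=a_0+\sum_{i\in s_c}a_iy_i,\tag{3.1}$$
where the coefficients may depend on all observed information except the outcomes. They may be negative or randomized. This class contains IPSW and KW with any outcome-free scaling and bandwidth, as well as subclassification, calibration, and linear regression estimators.

**Theorem 1.** *For every $\eta>0$ there is $c=c(L,\eta)>0$ with the following property. For $p\ge2$, all sufficiently large $N$, and every estimator of the form* (3.1),
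$$\sup_{\mathcal P_N}P\Big\{|\hat\mu-\mu|\ge c\min\Big(1,\frac p{n_s\,n_c^{\eta}}\Big)\Big\}\ge c$$
*(proof in Appendix A.5).*

Suppose $n_c$ is polynomial in $n_s$, and fix $\delta>0$. Then pseudo-weighting cannot attain the rate $n_s^{-1/2}$ uniformly when $p\ge n_s^{1/2+\delta}$. It cannot be uniformly consistent when $p\ge n_s^{1+\delta}$.

*Simple Example*

The proof uses $k$ categorical variables, each with many levels. Participation depends on their main effects, as in raking, while the outcome depends on their $k$-way interaction. A small survey visits few levels, so every cohort member is likely to have some level that the survey missed. Outcome-free weights then cannot determine the sign of the correction that this member needs. The cohort outcomes do carry information about the interaction, and the next section uses it.

# 4 SEQUENTIAL PREDICTION METHOD

Assume $p\le n_c$, and put $\ell=\log(en_c/p)$. Give the cohort members independent uniform times $T_i\in(0,1)$. Split the cohort into a pilot sample $s_1=\{i\in s_c:T_i\le1/2\}$ and a main sample $s_2=s_c\setminus s_1$.

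## 4.1 Predictions with Balanced Residuals

We construct predictions whose residuals are nearly orthogonal to every candidate participation weight. The construction uses defensive forecasting (Vovk, Takemura, and Shafer, 2005; Perdomo and Recht, 2025), the product update of Cesa-Bianchi, Mansour, and Stoltz (2007), and a cover built from earlier observations, as in Lazaric and Munos (2012).

Let $K=\lceil n_c/p\rceil$, and let $J$ be the smallest positive integer with $4^J\ge K$. The rounded candidate weights form the class
$$\mathcal F=\{f_b:b\in\mathbb R^p\},\qquad f_b(x)=K^{-1}\big\lfloor K\min\{1,\exp(b^Tx)\}\big\rfloor .$$
Let $\mathcal N_J$ contain one member of $\mathcal F$ for each possible vector of values on $s_1$, with the zero function representing the zero vector. Put $\mathcal N_0=\{0\}$. For $1\le j<J$, extend $\mathcal N_{j-1}$ to a maximal subset $\mathcal N_j\subset\mathcal N_J$ whose distinct members satisfy $\|f-f'\|_{s_1}^2>4^{-j}|s_1|$. These choices use only the pilot covariates.

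A *test* is a tuple $\tau=(j,f,f',\lambda)$ with $1\le j\le J$, $f,f'\in\mathcal N_j$, and $\lambda\in\{2^{-J},2^{1-J},\dots,2^{j-J-1}\}$. Write $g_\tau=f-f'$, $\lambda_\tau=\lambda$, and $\nu_\tau=2^{-j}/(j|\mathcal N_j|^2)$, so that $\sum_\tau\nu_\tau\le1$. For $t\in(1/2,1]$, define recursively
$$\nu_\tau(t)=\nu_\tau\prod_{i\in s_2:\,T_i<t}\{1+\lambda_\tau g_\tau(x_i)e_i\},$$
$$m_t(x)=I\Big\{\sum_\tau\nu_\tau(t)\lambda_\tau g_\tau(x)>0\Big\},\qquad e_i=y_i-m_{T_i}(x_i).\tag{4.1}$$
The averaged prediction is $\bar m(x)=2\int_{1/2}^1m_t(x)\,dt\in[0,1]$. Let $\mathcal E$ be the event $|s_c|\le2Ln_c$.

**Lemma 1.** *There is a random variable $\zeta\ge p\ell$, with $E(\zeta^2I_{\mathcal E})\le Cp^2\ell^2$, such that on $\mathcal E$, simultaneously for all $f,f'\in\mathcal F$,*
$$\|f-f'\|_{s_1}^2\le3\|f-f'\|_{s_2}^2+\zeta,\tag{4.2}$$
$$\Big|\sum_{i\in s_2}f(x_i)e_i\Big|\le C(\sqrt{pn_c}+\zeta),\tag{4.3}$$
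$$\Big|\sum_{i\in s_2}(f-f')(x_i)e_i\Big|\le C\big(\sqrt{p\ell}\,\|f-f'\|_{s_2}+\zeta\big)\tag{4.4}$$
*(proof in Appendix A.1).*

## 4.2 Estimating the Participation Rates

We use constrained exponential calibration (Deville and Särndal, 1992), omitting units with high leverage. Let $\Sigma=\sum_{i\in s_1}x_ix_i^T$, with Moore–Penrose inverse $\Sigma^+$. Put $h(x)=x^T\Sigma^+x$ for $x$ in the range of $\Sigma$, and $h(x)=\infty$ otherwise. The set $G=\{i\in FP:h(x_i)\le1\}$ contains $s_1$, and membership in it is observable in both samples.

Let $\hat\beta$ minimize
$$\Phi(b)=\sum_{i\in s_2\cap G}\{2\exp(-b^Tx_i)+b^Tx_i\}-\sum_{i\in s_1}b^Tx_i+\sum_{i\in s_s\cap G}d_i\,b^Tx_i\tag{4.5}$$
subject to $W/L\le\exp(-b^Tx_i)\le LW$ for all $i\in s_c$. A minimizer exists because $\Phi$ is a continuous function of $(b^Tx_i)_{i\in s_c}$, which ranges over a nonempty compact set. Put $\hat w_i=\exp(-\hat\beta^Tx_i)$.

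**Lemma 2.** *Under* **A1–A3**,
$$E\big(\|\hat w-w\|_{s_2}^2I_{\mathcal E}\big)\le CW^2\,(pn_c/n_s+p\ell)$$
*(proof in Appendix A.2).*

## 4.3 The Estimator and Its Error

The sequential prediction (SP) estimator is
$$\hat\mu^{SP}=\frac1N\Big[\sum_{i\in s_s}d_i\bar m(x_i)+2\sum_{i\in s_2}(\hat w_i-T_i)e_i+2\int_{1/2}^1\sum_{i\in s_c:\,T_i<t}\{y_i-m_t(x_i)\}\,dt\Big].\tag{4.6}$$
The last two terms adapt the ordered estimator of Raj (1956). They account for the training units being part of the population, so the two samples need not be linked.

To measure misspecification, let $\mathcal W$ consist of all vectors $w_i^\circ=\psi(b^Tx_i)$, with $b\in\mathbb R^p$ and $\psi:\mathbb R\to[0,LW]$ monotone. Define
$$\Delta=\inf_{w^\circ\in\mathcal W}N^{-1}\sum_{i\in FP}|w_i^\circ/w_i-1|.$$
Thus $\Delta=0$ whenever participation is a monotone function of some linear score, whether or not A3 holds.

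**Theorem 2.** *Let $p\le n_c$. Under* **A1** *and* **A2**, *$\hat\mu^{SP}-\mu=U+R$, where $EU=0$ and*
$$V^{SP}:=Var(U)=N^{-2}E\Big[V_p\Big\{\sum_{i\in s_s}d_i\bar m(x_i)\Big\}+4\sum_{i\in s_2}(w_i-T_i)^2e_i^2\Big]\le\frac1{n_s}+\frac{2L}{n_c}.$$

*(a) Without any participation model, $ER^2\le C(p/n_c+\Delta^2)$.*

*(b) Under* **A3**, *$ER^2\le C(p/n_c)\min(1,p\ell^2/n)$, and hence*
$$E(\hat\mu^{SP}-\mu)^2\le C\Big\{\frac1n+\frac p{n_c}\min\Big(1,\frac{p\ell^2}n\Big)\Big\}.\tag{4.7}$$

*(c) Assume* **A3**, *and put $p^*=\max\{\sqrt{n_c}/\log(en_c),\,n_c/n_s\}$. If $p\le p^*$, the MSE is at most $C/n$. If $p=o(p^*)$, the bias is $o(n^{-1/2})$ and $Var(\hat\mu^{SP})=V^{SP}+o(n^{-1})$ (proof in Appendix A.3).*

Part (a) is a design-based form of the principle of Kim et al. (2022), with no logarithmic loss in the rate. Part (b) shows how much the survey reduces that error further.

# 5 OPTIMALITY OF THE RATE

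Define the minimax risk
$$\mathcal R=\sup_N\ \inf_{\hat\mu}\ \sup_{\mathcal P_N}E(\hat\mu-\mu)^2,$$
where the infimum is over all estimators, including those that know $N,n_c,n_s$, and $L$.

**Theorem 3.** *For every $\eta>0$ there is $c=c(L,\eta)>0$ such that, for all $p\ge2$ and $n_c,n_s\ge1$,*
$$\mathcal R\ge c\,(1/n+p^{-\eta}Q).$$
*If $p\ge n^{1+\eta}$, the factor $p^{-\eta}$ can be removed (proof in Appendix A.6).*

For $p>n_c$, the constant estimator $1/2$ has risk at most $Q=1$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *Let $p\ge2$. If $p\le p^*$ or $p\ge n^{1+\eta}$, then $\mathcal R\asymp1/n+Q$. If $n_s\asymp n_c^\sigma$ and $p\asymp n_c^\alpha$, with $\sigma>0$ and $0<\alpha<1$, then $\mathcal R=n_c^{-\kappa+o(1)}$, where*
$$\kappa=\min\{\bar\sigma,\ 1-\alpha+(\bar\sigma-\alpha)_+\},\qquad\bar\sigma=\min(\sigma,1).$$
*This equals the root-$n$ exponent $\bar\sigma$ if and only if $\alpha\le\max(1/2,\,1-\sigma)$.*

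Table 1 Minimax MSE when $p$, $n_c$, and $n_s$ are polynomially related, up to subpolynomial factors.

| Number of covariates | Minimax MSE |
|---|---|
| $p\le\max(\sqrt{n_c},\,n_c/n_s)$ | $1/n$ |
| $\sqrt{n_c}<p\le n$ | $p^2/(n_cn)$ |
| $\max(n,\,n_c/n)<p\le n_c$ | $p/n_c$ |
| $p>n_c$ | $1$ |

When $n_s\asymp n_c$, the exponent agrees with the one Zeng et al. (2024) found for a single categorical covariate. When $n_s<n_c$, Theorem 1 shows that pseudo-weighting loses a factor of at least about $n_c/n_s$ in the second row. In the interior of the third row it is not uniformly consistent.

# 6 DISCUSSION

Theorem 2 extends the root-$n$ conclusion of Wang et al. (2020b) from a fixed number of covariates to essentially the largest number possible under A1–A3. A change of estimator is necessary to reach this range when the survey is small. By Theorem 1, no rescaling of the survey weights or choice of kernel can do so while the pseudo-weights remain free of the outcome.

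These results concern statistical rates, and several limitations remain. The estimator maintains up to $\exp(Cp\ell)$ tests, so it is not practical for large $p$ as written, and we report no numerical study. It requires known bounds on the participation rates. We claim neither asymptotic normality nor efficiency, and existing estimators may have smaller variance for fixed $p$. A subpolynomial gap remains between our bounds in the intermediate range. Finally, the lower bounds use categorical variables with rare levels, so additional conditions on the covariates may permit faster rates.

**REFERENCE**

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, **66**, 321-352.

Chen, Y., Li, P., and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, **115**, 2011-2021.

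Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

Deville, J.-C., and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, **87**, 376-382.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Hébert-Johnson, U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences*, **119**(4).

Lazaric, A., and Munos, R. (2012). Learning with stochastic inputs and adversarial outputs. *Journal of Computer and System Sciences*, **78**, 1516-1537.

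Leedy, C., and Kim, J. K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353.

Perdomo, J. C., and Recht, B. (2025). In defense of defensive forecasting. arXiv:2506.11848.

Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. *Journal of the American Statistical Association*, **51**, 269-284.

Tan, J., and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *Artificial Intelligence and Statistics*.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020a). Improving external validity of epidemiologic cohort analyses: a kernel weighting approach. *Journal of the Royal Statistical Society Series A*, **183**, 1293-1311.

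Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020b). Efficient and robust propensity-score-based methods for population inference using epidemiologic cohorts. arXiv:2011.14850.

Wang, Y., and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Yang, S., Kim, J. K., and Song, R. (2020). Doubly robust inference when combining probability and non-probability samples with high dimensional data. *Journal of the Royal Statistical Society Series B*, **82**, 445-465.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

# APPENDIX A

## A.1 Proof of Lemma 1

Condition on a cohort satisfying $\mathcal E$. Note that $J\asymp\ell$ and $2^J\asymp\sqrt{n_c/p}$.

*Sizes of the covers.* The values of $f_b$ on $s_c$ are determined by the $K|s_c|$ inequalities $b^Tx_i\ge\log(v/K)$, for $i\in s_c$ and $1\le v\le K$. The corresponding class of sets has VC dimension at most $p+1$. By Sauer's lemma, the number $H$ of value vectors satisfies
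$$\log H\le(p+1)\log\{e(1+K|s_c|/p)\}\le Cp\ell.$$

The class $\mathcal F$ is a monotone transform of a $p$-dimensional vector space, so it is VC-subgraph with index at most $p+2$. Its $L_2$ covering number at radius $\epsilon<1$, under any probability measure, is therefore at most $(C/\epsilon)^{Cp}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Using this for $j<J$, and the bound on $H$ for $j=J$, gives $\log|\mathcal N_j|\le Cpj$.

*Comparing the two halves.* Let $\zeta-p\ell$ be the maximum of
$$\sum_{s_2}a_i-3\sum_{s_1}a_i\quad\text{and}\quad\sum_{s_1}a_i-3\sum_{s_2}a_i$$
over all vectors $a=(f-f')^2$ and $a=I(f\ne f')$ with $f,f'\in\mathcal F$. This maximum is nonnegative, and (4.2) holds by definition.

Each cohort member enters either half independently with probability $1/2$. For fixed $a\in[0,1]^{s_c}$,
$$E\exp\Big\{\tfrac12\Big(\sum_{s_2}a_i-3\sum_{s_1}a_i\Big)\Big\}=\prod_{i\in s_c}e^{-a_i/2}\cosh a_i\le1,$$
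and the same holds with the halves exchanged. Hence $E\exp\{(\zeta-p\ell)/2\}\le4H^2$. Markov's inequality and integration of the tail give $E\zeta^2\le Cp^2\ell^2$.

*A bound for each test.* At time $T_i$, the total $\sum_\tau\nu_\tau(t)$ changes by $e_i\sum_\tau\nu_\tau(T_i)\lambda_\tau g_\tau(x_i)$. This is nonpositive by (4.1), because $y_i\in[0,1]$. All test weights are positive, so each is at most one at the end.

Now use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and the symmetry of the tests under $g\mapsto-g$. Every test at level $j$ satisfies
$$\Big|\sum_{s_2}g_\tau(x_i)e_i\Big|\le Cpj/\lambda_\tau+\lambda_\tau\|g_\tau\|_{s_2}^2.\tag{A.1}$$

*Proof of (4.3).* Let $f_J\in\mathcal N_J$ agree with $f$ on $s_1$. By the definition of $\zeta$, they differ at no more than $\zeta$ units of $s_2$. For $j<J$, choose $f_j\in\mathcal N_j$ with $\|f_j-f_J\|_{s_1}^2\le4^{-j}|s_1|$, where $f_0=0$. Then
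$$\|f_j-f_{j-1}\|_{s_2}^2\le27\cdot4^{-j}|s_1|+\zeta.$$
Apply (A.1) to $f_j-f_{j-1}$ with $\lambda=2^{j-J-1}$, and sum over $j$:
$$\Big|\sum_{s_2}f(x_i)e_i\Big|\le\zeta+C\sum_{j=1}^J\big(pj2^{J-j}+n_c2^{-J-j}+2^{j-J}\zeta\big)\le C(\sqrt{pn_c}+\zeta).$$

*Proof of (4.4).* Put $g=f_J-f'_J$. Replacing $f-f'$ by $g$ changes the sum by at most $2\zeta$, and $\|g\|_{s_2}\le\|f-f'\|_{s_2}+2\sqrt\zeta$.

Since $\|g\|_{s_2}^2\le2Ln_c\le2Lp4^J$, level $J$ contains a step size within a constant factor of $\min(1/2,\sqrt{p\ell}/\|g\|_{s_2})$. With this step size, (A.1) is at most $C(\sqrt{p\ell}\,\|g\|_{s_2}+p\ell)$. The result follows because $p\ell\le\zeta$. ∎

## A.2 Proof of Lemma 2

*Leverages.* We use a leave-one-out argument of the kind in Cohen et al. (2015). Let $h_i^-$ be $h(x_i)$ computed from $s_1\setminus\{i\}$. It is independent of $I(i\in s_1)$, and $h(x_i)\le h_i^-$. If $i\in s_1$, then
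$$h(x_i)=h_i^-/(1+h_i^-)\ge\tfrac12\min(1,h_i^-),$$
where the ratio is one if $h_i^-=\infty$. Since $P(i\in s_1)=1/(2w_i)$,
$$E\sum_{i\in FP}\min\{1,h(x_i)\}\le\sum_{i\in FP}4w_iE\{h(x_i)I(i\in s_1)\}\le4LWp.\tag{A.2}$$
The last step uses $\sum_{s_1}h(x_i)=\operatorname{rank}\Sigma\le p$.

Given $s_1$, the remaining units enter $s_2$ independently, with probabilities $1/(2w_i-1)\le L/W$. Thus (A.2) also gives $E|s_2\setminus G|\le4L^2p$.

*The gradient.* Put
$$D=-\nabla\Phi(\beta)=\sum_{s_2\cap G}(2w_i-1)x_i+\sum_{s_1}x_i-\sum_{s_s\cap G}d_ix_i.$$
This vector lies in the range of $\Sigma$, and $E(D\mid s_1)=0$. Write $\|D\|_*^2=D^T\Sigma^+D$. For $i\notin s_1$, the conditional variance of $(2w_i-1)I(i\in s_2)$ is $2w_i-2$. Applying A2 to each coordinate of $(\Sigma^+)^{1/2}x_iI(i\in G)$ gives
$$E\|D\|_*^2\le(2LW+N/n_s)\,E\sum_{i\in G}h(x_i)\le CW^2p(1+n_c/n_s).\tag{A.3}$$

*Curvature.* Let $u_i=(\hat\beta-\beta)^Tx_i$. On $s_c$,
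$$|u_i|\le2\log L,\qquad(W/L)|u_i|\le|\hat w_i-w_i|\le LW|u_i|.$$
Since $\beta$ is feasible,
$$0\ge\Phi(\hat\beta)-\Phi(\beta)=2\sum_{s_2\cap G}w_i(e^{-u_i}-1+u_i)-D^T(\hat\beta-\beta).$$
Taylor's theorem and the Cauchy–Schwarz inequality give $(W/L)\|u\|_{s_2\cap G}^2\le\|D\|_*\|u\|_{s_1}$. Therefore
$$\|u\|_{s_2}^2\le(L/W)\|D\|_*\|u\|_{s_1}+C|s_2\setminus G|.\tag{A.4}$$

Because $x$ contains an intercept, there are $f,\hat f\in\mathcal F$ within $1/K$ of $w/(LW)$ and $\hat w/(LW)$, respectively, at every cohort member. On $\mathcal E$ we have $|s_c|/K\le2Lp$, so (4.2) implies $\|u\|_{s_1}^2\le C(\|u\|_{s_2}^2+\zeta)$. Substitute this in (A.4) and absorb the term containing $\|u\|_{s_2}$:
$$\|u\|_{s_2}^2\le C\big(\|D\|_*^2/W^2+\zeta+|s_2\setminus G|\big).$$
Taking expectations on $\mathcal E$ proves the lemma. ∎

## A.3 Proof of Theorem 2

*Decomposition.* Set $T_i=\infty$ outside the cohort. The $T_i$ are independent, with density $\pi_i$ on $(0,1)$. In their natural filtration, the counting process $I(T_i\le t)$ has intensity $I(T_i\ge t)/(w_i-t)$, and $m_t(x_i)$ is predictable for $t>1/2$. Hence
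$$Z=\sum_{i\in s_2}(w_i-T_i)e_i-\int_{1/2}^1\sum_{i\in FP:\,T_i\ge t}\{y_i-m_t(x_i)\}\,dt$$
is a sum of integrals of bounded predictable processes against orthogonal counting-process martingales. Thus $EZ=0$ and
$$EZ^2=E\sum_{s_2}(w_i-T_i)^2e_i^2\le\tfrac12\sum_{FP}w_i\le\tfrac12NLW.$$

For each $t$,
$$N\mu=\sum_{FP}m_t(x_i)+\sum_{T_i<t}\{y_i-m_t(x_i)\}+\sum_{T_i\ge t}\{y_i-m_t(x_i)\}.$$
Average this identity over $t\in(1/2,1)$ and compare with (4.6). We obtain $\hat\mu^{SP}-\mu=U+R$, with
$$U=\frac1N\Big\{\sum_{s_s}d_i\bar m(x_i)-\sum_{FP}\bar m(x_i)+2Z\Big\},\qquad R=\frac2N\sum_{s_2}(\hat w_i-w_i)e_i.$$
Neither $\bar m$ nor $Z$ uses the survey. By A2, the survey error in $U$ has conditional mean zero given all $T_i$, so it is uncorrelated with $Z$. The formula and bound for $V^{SP}$ follow.

*Large cohorts.* We always have $|R|\le2L|s_c|/n_c$. Chernoff's inequality gives $P(\mathcal E^c)\le e^{-Ln_c/3}$, and $E|s_c|^4\le Cn_c^4$. Thus $E(R^2I_{\mathcal E^c})\le C/n_c^2$, which is absorbed by both claimed bounds.

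*Part (a).* On the finite set $FP$, the indicator $I(b^Tx\ge0)$ equals $f_{tb}$ for sufficiently large $t$. Every $w^\circ\in\mathcal W$ satisfies $w^\circ=\int_0^{LW}I(w^\circ>v)\,dv$, and each integrand agrees on $FP$ with such an indicator. So (4.3) gives, on $\mathcal E$,
$$\sup_{w^\circ\in\mathcal W}\Big|\sum_{s_2}w_i^\circ e_i\Big|\le CW(\sqrt{pn_c}+\zeta).$$
The vector $\hat w$ agrees on $s_c$ with a member of $\mathcal W$. For any fixed $w^\circ\in\mathcal W$, it follows that
$$|R|\le\frac C{n_c}(\sqrt{pn_c}+\zeta)+\frac2N\sum_{s_c}|w_i^\circ-w_i|.$$
The last term has mean $2N^{-1}\sum_{FP}|w_i^\circ/w_i-1|$ and variance at most $C/n_c$. Since $p\ell^2\le Cn_c$, taking second moments and then the infimum over $w^\circ$ proves (a).

*Part (b).* Under A3, $\Delta=0$, so (a) gives $ER^2\le Cp/n_c$. Next apply (4.4) to the roundings $f,\hat f$ from Appendix A.2. On $\mathcal E$, the rounding errors have absolute sum and sum of squares at most $Cp$. Therefore
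$$|R|\le\frac C{n_c}\Big(\sqrt{p\ell}\,\frac{\|\hat w-w\|_{s_2}}W+\zeta\Big).$$
Lemmas 1 and 2 now give
$$ER^2\le C\Big(\frac{p^2\ell}{n_cn_s}+\frac{p^2\ell^2}{n_c^2}\Big)\le\frac{Cp^2\ell^2}{n_cn}.$$

*Part (c).* By (b), $nER^2\le C\min(pn_s/n_c,\ p^2\ell^2/n_c)$. This is at most $Cp/p^*$ when $p\le p^*$. The conclusions follow from $V^{SP}\le C/n$ and the Cauchy–Schwarz inequality. ∎

## A.4 Construction for the Lower Bounds

*Reduction to Poisson samples.* Let $P$ be a finitely supported law of $(x,y)$ with binary $y$. Let $\varrho(x)\in[1/L,L]$ have a logarithm that is linear on the support. Draw $N$ units independently from $P$, and set $\pi_i=n_c\varrho(x_i)/N$. For large $N$, every realization belongs to $\mathcal P_N$.

Let $N\to\infty$ with the other parameters fixed. Then $\mu-E_Py\to0$ in probability, and the two samples are disjoint with probability tending to one. By Poisson approximation, they converge in total variation to independent Poisson processes with intensities $n_c\varrho P$ and $n_sP_x$, where $P_x$ is the law of $x$. Unit labels are exchangeable and carry no information.

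It suffices to bound error probabilities in this limit, because a lower bound averaged over populations holds for at least one population. We use two standard facts.

First, suppose two mixtures of data distributions are within total variation $1/2$, and their targets are constants differing by $\delta$. Then every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them (Tsybakov, 2009, Chapter 2).

Second, the likelihood ratios of Poisson intensities $g\Lambda$ and $g'\Lambda$ with respect to $\Lambda$ have expected product
$$\exp\int(g-1)(g'-1)\,d\Lambda.\tag{A.5}$$

*The term $1/n$.* Take constant covariates, $\varrho=1$, and $P(y=1)=(1+\varepsilon)/2$. Compare $\varepsilon=0$ with $\varepsilon=c_0/\sqrt{n_c}$, for a small constant $c_0$. By (A.5), the chi-squared divergence is $e^{c_0^2}-1$. Thus an error of order $n_c^{-1/2}$ is unavoidable with probability bounded away from zero.

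Next let $y$ equal a binary covariate, with $P(y=1)=(1+\varepsilon)/2$, and set $\varrho(x)=1/\{2P_x(x)\}$. The cohort law does not depend on $\varepsilon$. Comparing $\varepsilon=0$ with $\varepsilon=c_0/\sqrt{n_s}$ gives the same conclusion for $n_s^{-1/2}$.

*Many-level covariates.* Fix $k\ge2$. Below, $c>0$ may depend on $k$ and $L$. If $p<2k+2$, the preceding bounds already imply Theorems 1 and 3. Otherwise put
$$q=\lfloor(p-2)/k\rfloor\ge p/(4k),\qquad\theta=1-L^{-1/k}.$$

A unit is either *inactive*, with $y=0$, or *active*. An active unit has levels $a_1,\dots,a_k\in\{1,\dots,q\}$ and signs $v_1,\dots,v_k\in\{\pm1\}$. Its covariate vector contains an intercept, an indicator of activity, and, for each $l$, the $a_l$-th unit vector of $\mathbb R^q$ multiplied by $v_l$. Unused coordinates are zero. An inactive unit has only the intercept.

Let $P_0$ put mass $\gamma$ uniformly on the active covariate values, and mass $1-\gamma$ on the inactive value. Draw $\xi$ uniformly from $\{\pm1\}^{k\times q}$. For active units, define
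$$z_l=v_l\xi_{l,a_l},\qquad r_\xi=\prod_{l=1}^k(1+\theta z_l),\qquad\chi_\xi=\prod_{l=1}^kz_l.$$
Put $r_\xi=1$ for inactive units. Then $r_\xi\in[1/L,L]$ and $E_{P_0}r_\xi=1$. Moreover, $\log r_\xi$ is linear in $x$, because
$$\log(1+\theta z)=\tfrac12\log(1-\theta^2)+z\operatorname{artanh}\theta\qquad(z=\pm1).$$

We use two families. The outcome probabilities below apply to active units.

**Family I.** Take $P_x=r_\xi P_0$, $\varrho=1/r_\xi$, and $P(y=1\mid x)=(1+\varepsilon\chi_\xi)/2$, with $|\varepsilon|\le1$. Then
$$E_Py=\gamma(1+\varepsilon\theta^k)/2.$$

**Family II.** Take $P_x=P_0$, $\varrho=r_\xi$, and $P(y=1\mid x)=(1+\varepsilon\chi_\xi/r_\xi)/2$, with $|\varepsilon|\le1/L$. Then
$$E_Py=\gamma\big[1+\varepsilon\{-\theta/(1-\theta^2)\}^k\big]/2.$$

In Family I, the cohort covariates have intensity $n_cP_0$, independently of $\xi$. Call $(l,a)$ *seen* if some active survey unit has $a_l=a$. The survey likelihood involves only the seen entries of $\xi$. Given the covariates of both samples, the unseen entries are therefore independent uniform signs, independent of the seen entries.

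## A.5 Proof of Theorem 1

Choose $k\ge\max(2,1/\eta)$. Put $\phi=(10n_c)^{-1/k}$ and $\gamma=\min\{1,\phi q/(10n_s)\}$. Couple the cases $\varepsilon=1$ and $\varepsilon=-1$ of Family I so that they share $\xi$, all covariates, both samples, and any randomization of the estimator.

The two means differ by $\gamma\theta^k$. The coefficients in (3.1) are the same in both cases, so the two estimates differ by
$$B=\sum_{i\in s_c\text{ active}}a_i\chi_\xi(x_i).$$

By Markov's inequality, the survey has at most $\phi q$ active units with probability at least $0.9$. Given such a survey, the expected number of active cohort members with all $k$ levels seen is at most $n_c\phi^k=0.1$. With probability at least $0.8$, every active cohort member therefore has an unseen level.

Condition on sample covariates with this property and on the randomization. For a subset of the $k$ variables, reverse all unseen entries of $\xi$ belonging to those variables. Each of these $2^k$ transformations preserves the conditional law of $\xi$ and leaves the coefficients unchanged. Averaging over them sends each $\chi_\xi(x_i)$, and hence $B$, to zero. At least one transformation thus gives $B\le0$, and so
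$$P(B\le0)\ge0.8\cdot2^{-k}.$$

When $B\le0$, one of the two estimates errs by at least $\gamma\theta^k/2$. For large $N$, some population consequently has error at least $\gamma\theta^k/3$ with probability at least $2^{-k-2}$. Finally, $\gamma\ge c\min\{1,p/(n_sn_c^\eta)\}$. ∎

## A.6 Proof of Theorem 3

The term $1/n$ was obtained in Appendix A.4. Choose $k\ge2$ with $2/k\le\eta$ and $(1+\eta)(1-1/k)\ge1$. Put
$$\gamma=\min\{1,\ q^{1-1/k}/(20n)\}.$$
Then
$$\gamma\ge c\,\omega\min(1,p/n),\tag{A.6}$$
where $\omega=p^{-1/k}$ in general, and we may take $\omega=1$ if $p\ge n^{1+\eta}$. It remains to prove $\mathcal R\ge c\,\omega^2Q$.

Let $M$ count the active units in the survey if $n_s\le n_c$, and in the cohort otherwise. In the families used below, $M$ is Poisson with mean $n\gamma$. Hence $M\le q^{1-1/k}/2$ with probability at least $0.9$.

*Case 1: $n_s\le n_c$.* In Family I, compare $\varepsilon=0$ with $\varepsilon=\min\{1,q/(32n_c\gamma)\}^{1/2}$. The survey has the same law under both hypotheses. Condition on a survey with $M\le q^{1-1/k}/2$.

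Under $\varepsilon=0$, the cohort law does not depend on $\xi$. By (A.5), one plus the conditional chi-squared divergence is
$$E\exp\Big(t\prod_{l=1}^kO_l\Big),\qquad t=n_c\gamma\varepsilon^2\le\frac q{32},\qquad O_l=\frac1q\sum_{a=1}^q\xi_{l,a}\xi'_{l,a},$$
where $\xi,\xi'$ are independent draws from the law of $\xi$ given the survey.

Let $S_l$ be the contribution of the unseen entries to $O_l$. Then $|O_l|\le\min(1,M/q+|S_l|)$. Considering separately $|S_l|\le M/q$ and $|S_l|>M/q$ gives
$$|O_l|^k\le(2M/q)^k+4S_l^2\le1/q+4S_l^2.$$
The variable $qS_l$ is a sum of at most $q$ independent uniform signs, so $E\exp(4tS_l^2)\le(1-8t/q)^{-1/2}$. The arithmetic–geometric mean inequality and convexity yield
$$E\exp\Big(t\prod_lO_l\Big)\le\frac1k\sum_lE\exp(t|O_l|^k)\le e^{1/32}(3/4)^{-1/2}<1.2.$$
The unconditional total variation distance is thus at most $0.1+\sqrt{0.2}/2<1/2$.

The targets differ by $\gamma\varepsilon\theta^k/2$. By (A.6) and $n_s\le n_c$,
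$$\mathcal R\ge c\min(\gamma^2,\gamma q/n_c)\ge c\,\omega^2Q.$$

*Case 2: $n_c<n_s$.* In Family II, compare $\varepsilon=0$ with $\varepsilon=1/L$. The survey carries no information. Given $M$, the level vectors of the active cohort members are independent and uniform, and are independent of $\xi$. Given these levels and $\xi$, the probability of the observed signs and outcomes is
$$\prod_{i=1}^M2^{-k-1}\{r_\xi(x_i)+(2y_i-1)\varepsilon\chi_\xi(x_i)\}.\tag{A.7}$$

Suppose each active member has a level $(l,a_l)$ shared with no other member. In the expansion of (A.7), any term containing $\chi_\xi(x_i)$ is odd in the entry of $\xi$ at member $i$'s unshared level. Its average over $\xi$ is zero. The two mixtures therefore agree conditionally on such levels.

When $M\le q^{1-1/k}/2$, the probability that some member shares all $k$ levels is at most $M(M/q)^k\le1/8$. The total variation distance is consequently at most $0.1+1/8<1/2$. The targets differ by at least $\gamma\theta^k/(2L)$, so (A.6) gives
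$$\mathcal R\ge c\gamma^2\ge c\,\omega^2\min(1,p/n_c)^2=c\,\omega^2Q.$$
This completes the proof. ∎
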